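\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{\mathsf{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\renewcommand{\thelem}{SI.\arabic{lem}}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Optimal Gaussian approximation of the STFT]{Optimal Gaussian approximation of the short-time Fourier transform and bootstrap inference for synchrosqueezing under nonstationary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how closely the discrete short-time Fourier transform (STFT) of a nonstationary time series can be coupled with the STFT of a Gaussian series of the same covariance. For $n$ observations with $p>2$ moments, a smooth window of length $m$, and any set of frequencies occupying $d$ resolution cells, the optimal worst-case error, uniformly in time and frequency, is $(d/m)^{1/2-1/p}+n^{1/p}m^{-1/2}$ up to a factor $n^{o(1)}$. This factor is polylogarithmic for Gevrey windows. The covariance may be singular, and the dependence exponent only has to exceed $1/2-1/p$, a threshold that cannot be lowered. This corrects and improves a theorem of Wu and Zhou. For locally stationary noise, we then show that a fitted autoregressive bootstrap reproduces the synchrosqueezing transform (SST) on the scale of its fluctuations, and that it calibrates the maximum of the unthresholded SST over all frequencies up to the Nyquist frequency.
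\end{abstract}

\maketitle

\section{Introduction}

A time-frequency representation of a noisy record supports inference only if one knows how much of it noise alone can produce. Wu and Zhou \cite{WZ} proposed a bootstrap for this purpose, covering the short-time Fourier transform (STFT) and the synchrosqueezing transform (SST) \cite{DLW}. Their theory rests on a coupling. Theorem 6.2 of \cite{WZ} compares the discrete STFT of a nonstationary series, at all times and at $d$ frequencies, with that of a Gaussian series having the same covariance. For a window of length $m\asymp\sqrt n$, the stated bound vanishes at best when $d$ grows more slowly than $n^{1/3}$. Their Theorem 6.5 deduces a bootstrap approximation of the SST at fewer than $n^{1/5}$ frequencies in a fixed band. Here we find the optimal form of the first result and strengthen the second.

Several lines of work are close to this problem. Asymptotic normality is known for the STFT at finitely many points \cite{YZ} and for the SST of stationary Gaussian noise \cite{SWZ}. Approximations for maxima of linear statistics \cite{CCK,WZfreq,JPW} allow very high dimensions, but do not couple the underlying fields. Couplings in growing dimension are available for independent sums \cite{Zhai,EMZ,Bonis,Ruan} and for nonstationary series \cite{MS,LYZ}. For a single window, \cite[Theorem 3.1]{LYZ} gives a Euclidean error of order $dm^{1/p-1/2}\log m$ at best. Most recently, Li and Wu \cite{LW} obtained the rate $o(n^{1/p})$ for partial sums of a stationary series in fixed dimension, and identified $1/2-1/p$ as the critical dependence exponent. Three obstacles separate these results from a sharp theory for the STFT and the SST.

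The first obstacle is the size of the problem. We want an entrywise coupling at all times, with $d$ almost as large as $m$, for a covariance that may be singular and may vary arbitrarily in time. We split the noise into orthogonal terms attached to dyadic intervals and replace them by Gaussian terms, one scale at a time. Each replacement needs some Gaussian smoothing. We obtain it from a small family of blocks whose covariance dominates that of all the others, and we treat this family by induction.

The second obstacle is that the SST divides by the STFT and integrates the result over the whole band. Small errors near zeros of the STFT can therefore accumulate. We show that these zeros occupy so little room that the SST is essentially local in frequency.

The third obstacle concerns critical values. On the full band there is no useful coupling, so distributions have to be compared directly. Moreover, the maximum of the SST is not a convex function of the noise, and the usual Gaussian anti-concentration inequalities do not apply to it. We use its homogeneity instead.

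The paper has three results. Theorem \ref{thm:upper} couples the STFT on an arbitrary frequency set, under a weaker dependence condition than that of \cite{WZ}. Theorem \ref{thm:lower} shows that the rate is optimal for every frequency set, and that the dependence threshold is optimal too. It also shows that the rate stated in \cite[Theorem 6.2]{WZ} cannot hold in general; see the remark in Section \ref{sec:opt}. Theorem \ref{thm:boot} justifies a bootstrap with estimated coefficients and gives the asymptotic size of the resulting test.

Our proofs adapt several known ideas. Bounding transport cost along a Gaussian interpolation goes back to \cite{OV}, and \cite{Bonis} combined it with exchangeable pairs. Smoothing by an already Gaussian part of a sum appears in \cite{Zhai} and in the recursion of \cite{LW}. The Hoeffding decomposition is used to preserve degenerate covariances in \cite{JPW}. Our choice of blocks is a form of leverage sampling \cite{SS,CLM}, and our comparison of maxima follows the smoothing method of \cite{CCK}.

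{\it Notation:} We write $|v|$, $|v|_1$ and $|v|_\infty$ for the Euclidean, $\ell^1$ and maximum norms, $\|A\|$ for the operator norm, and $\|X\|_r$ for the $\mathcal L^r$ norm. We put $\langle a,x\rangle=\sum_ja_jx_j$, and $\preceq$ is the semidefinite order. Constants $C,c>0$ may change from line to line. They depend only on the window and on the fixed parameters in the assumptions.

\section{Mathematical model}

Let $\{e_i\}_{i\in\mathbb Z}$ be i.i.d., and consider centered real random variables
\[
\epsilon_i=\mathcal G_i(\ldots,e_{i-1},e_i)\in\mathcal L^p,\qquad i=1,\ldots,n,
\]
where the measurable maps $\mathcal G_i$ may depend on $n$. Let $\epsilon_i^{(j)}$ be the value obtained when $e_j$ is replaced by an independent copy. The physical dependence measure \cite{Wu} is $\theta_p(k)=\max_i\|\epsilon_i-\epsilon_i^{(i-k)}\|_p$. It vanishes for $k<0$.

\begin{assumption}\label{A1}
For some $p>2$, $\chi>1/2-1/p$ and $\Theta>0$, we have $\theta_p(k)\le\Theta(k+1)^{-\chi-1}$ for all $k\ge0$.
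\end{assumption}

Assumption 2.2 of \cite{WZ} requires $\chi>1$ and so implies this one. Write $\Sigma=\cov(\epsilon)$. A \emph{Gaussian companion} of $\epsilon$ is a vector $\hat\epsilon\sim N(0,\Sigma)$ defined on an extension of the probability space of $\epsilon$. The next condition is needed for the bootstrap only. It expresses local stationarity and uniform positive definiteness in the manner of \cite{DZ}.

\begin{assumption}\label{A2}
Assumption \ref{A1} holds with $p>4$ and $\chi\ge1$. Moreover, $\Sigma\succeq\kappa I$ for some $\kappa>0$, and $|\Sigma_{i,i+k}-\Sigma_{j,j+k}|\le\Theta(|i-j|+k+1)/n$ whenever $k\geq 0$ and these entries exist.
\end{assumption}

\section{Algorithm}

\subsection{Discrete STFT}
Fix a real smooth window $\mathsf h$ supported in $[-\beta,\beta]$ with $\mathsf h(0)\ne0$. For a sampling rate $q\ge1$ put $m=\lceil\beta q\rceil$, and assume $4m\le n$. Let $\mathbf h(j)=q^{-1/2}\mathsf h(j/q)$ and $\mathbf{Dh}(j)=q^{-1/2}\mathsf h'(j/q)$. For $x\in\R^n$, extended by zero, set
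\[
\mathbf V^{(\mathbf h)}_x(l,\eta)=\sum_jx_j\mathbf h(j-l)e^{-\ii2\pi\eta(j-l)},
\]
and define $\mathbf V_x^{(\mathbf{Dh})}$ likewise.

For a nonempty set $\Lambda\subset[0,1/2]$, let $d(\Lambda)$ be the largest number of points of $\Lambda$ at mutual distances at least $1/m$. It is at most the cardinality of $\Lambda$, and at most $m\delta+1$ for an interval of length $\delta$. Let $L$ be the smallest number $L\geq1$ such that
\begin{equation}\label{eq:L}
|\widehat{\mathsf h}(\xi)|\le m^{-1}|\xi|^{-3}\qquad\text{for all }|\xi|\ge L.
\end{equation}
Smoothness gives $L=O(m^{\vartheta})$ for every $\vartheta>0$. For a Gevrey window, meaning $|\widehat{\mathsf h}(\xi)|\le Ce^{-c|\xi|^\gamma}$ for some $\gamma>0$, we have $L=O(\log^{1/\gamma}(2m))$. The windows discussed in \cite[Section 6.2]{WZ} are of this kind.

\subsection{Synchrosqueezing transform}
For the SST we take $q=\sqrt n$, as in \cite{WZ}, and use the interior times $m<l\le n-m$. Frequencies are now measured in Hz, so we write
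\[
V_x(l,\eta)=\mathbf V_x^{(\mathbf h)}(l,\eta/q),\qquad V'_x(l,\eta)=\mathbf V_x^{(\mathbf{Dh})}(l,\eta/q).
\]
Take a band $[0,\Xi]$ with $1\le\Xi\le\sqrt n/2$. Let $\mu$ put mass $\Delta\le1$ at each of the points $\Delta,2\Delta,\ldots,\Xi$, or let $\mu$ be Lebesgue measure on $[0,\Xi]$, in which case $\Delta=0$. Both $\Xi$ and $\Delta$ may depend on $n$. Fix $\alpha>0$ and $\nu\ge0$, and put $g_\alpha(z)=(\pi\alpha)^{-1/2}e^{-|z|^2/\alpha}$. For $\xi\in[0,\Xi]$, the SST is
\begin{equation}\label{eq:SST}
S_x(l,\xi)=\int H_{\xi-\eta}\big(V_x(l,\eta),V'_x(l,\eta)\big)\one\{|V_x(l,\eta)|>\nu\}\,\mu(d\eta),
\end{equation}
where $H_u(v,v')=v\,g_\alpha\big(u+v'/(2\pi\ii v)\big)$ and $H_u(0,v')=0$.

\begin{remark}
The transform \eqref{eq:SST} is $n^{1/4}$ times that of \cite{WZ}, with the threshold rescaled accordingly. On the scale used in \cite[Theorem 6.5]{WZ}, the SST of the noise and that of its replicate each tend to zero uniformly. On our scale they do not.
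\end{remark}

\section{Uncertainty quantification of SST by bootstrapping}

Suppose that the data are $\epsilon_1,\ldots,\epsilon_n$, as under the null hypothesis of no oscillation. We use the time-varying autoregressive bootstrap of \cite{WZ}, with the coefficients fitted by local Yule--Walker equations in place of sieve regression.

Put $k_0=\lfloor n^{1/8}\rfloor$ and $b_0=\lceil k_0\log^2n\rceil$. Cut $\{1,\ldots,n\}$ into intervals $I$ of length between $n^{3/4}$ and $2n^{3/4}$. For $i\in I$ and $0\le k\le k_0$, let $\tilde\Sigma_{i,i+k}=\tilde\Sigma_{i+k,i}$ be the average of $\epsilon_j\epsilon_{j+k}$ over $j\in I$ with $j\le n-k$. Set the other entries to zero. If $\tilde\Sigma$ is not positive definite, replace it by the identity. From $\tilde\Sigma$, compute the coefficients $\tilde\phi_{i,j}$ and the error variance $\tilde\sigma_i^2$ of the best linear predictor of coordinate $i$ from the preceding $\min(b_0,i-1)$ coordinates. With independent standard normal variables $z_i$, generate
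\[
\epsilon_i^*=\sum_{j}\tilde\phi_{i,j}\epsilon^*_{i-j}+\tilde\sigma_iz_i .
\]
Given the data, $\epsilon^*$ has a law $N(0,\Sigma^*)$. We call any vector with this conditional law a \emph{replicate}. The statistic for detecting an oscillation is
\[
T(x)=\max_{m<l\le n-m}\ \sup_{0\le\xi\le\Xi}|S_x(l,\xi)|.
\]
The test of level $\alpha_0$ rejects when $T(\epsilon)$ exceeds the conditional $(1-\alpha_0)$-quantile of $T(\epsilon^*)$.

\section{Theoretical support}

\subsection{Gaussian approximation of the discrete STFT}
We measure the error of a companion by
\[
\mathcal E_\Lambda=\max_{1\le l\le n}\sup_{\eta\in\Lambda}\Big(\big|\mathbf V^{(\mathbf h)}_{\epsilon-\hat\epsilon}(l,\eta)\big|+\big|\mathbf V^{(\mathbf{Dh})}_{\epsilon-\hat\epsilon}(l,\eta)\big|\Big).
\]
Our main theorem is proved in Sections \ref{sec:dyadic} and \ref{sec:proofupper}.

\begin{thm}\label{thm:upper}
Under Assumption \ref{A1}, for every nonempty $\Lambda\subset[0,1/2]$ there is a Gaussian companion such that, with $d=d(\Lambda)$,
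\begin{equation}\label{eq:main}
\|\mathcal E_\Lambda\|_2\le C\Big(\frac{dL}{m}\Big)^{\frac12-\frac1p}\log^3n+C\,\frac{n^{1/p}}{\sqrt m}\log n .
\end{equation}
The constant depends only on $p,\chi,\Theta$ and the window.
\end{thm}

Take $m\asymp\sqrt n$ and $p>4$. The error then decays polynomially for any $n^{1/2-\vartheta}$ frequencies, and for the continuum of frequencies in any band of width $n^{1/2-\vartheta}$ Hz. On a fixed band it is $O(n^{1/p-1/4}\log n)$, however fine the grid. For the Euclidean norm used in \cite{WZ}, multiply \eqref{eq:main} by the square root of the number of frequencies.

\subsection{Optimality of the approximation}\label{sec:opt}
The following lower bounds are proved in Section \ref{sec:prooflower}.

\begin{thm}\label{thm:lower}
Let $p>2$.
\begin{enumerate}
\item[(i)] For every nonempty $\Lambda$ there are i.i.d.\ centered variables $\epsilon_i$ with $\|\epsilon_i\|_p=1$ such that every Gaussian companion satisfies, with $d=d(\Lambda)$,
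\[
\|\mathcal E_\Lambda\|_2\ge c\Big(\frac{d}{m\log(2m)}\Big)^{\frac12-\frac1p}+c\,\frac{n^{1/p}}{\sqrt m}.
\]
\item[(ii)] For every $\chi>0$ there is a series with $\theta_p(k)\le C(k+1)^{-\chi-1}$ such that every Gaussian companion satisfies $\|\mathcal E_{\{0\}}\|_2\ge cm^{-\chi}$.
\end{enumerate}
\end{thm}

By (i), the bound \eqref{eq:main} is optimal up to $L$ and logarithms. The proof bounds the root mean square over $d$ separated frequencies, so for such frequencies the Euclidean version is optimal as well. By (ii) with $m\asymp n$, Theorem \ref{thm:upper} fails for $\chi<1/2-1/p$. On the full band the error need not vanish even for bounded noise: for random signs, Parseval's identity gives $\E\mathcal E_{[0,1/2]}^2\ge\sum_j\mathbf h(j-l)^2\,\E(\epsilon_j-\hat\epsilon_j)^2\ge c$ at any interior $l$.

\begin{remark}
For $m\asymp\sqrt n$ and $d\asymp\log n$, the bound stated in \cite[Theorem 6.2]{WZ} would give $\mathcal E_\Lambda\to0$ for every $p>2$. This fails even for a fixed law. Take i.i.d.\ symmetric variables with $\PP(|\epsilon_1|>t)=t^{-3}$ for $t\ge1$. If $l$ is the position of the largest $|\epsilon_i|$, symmetry gives $|\mathbf V_\epsilon^{(\mathbf h)}(l,\eta)|\ge|\mathbf h(0)\epsilon_l|$ with conditional probability at least $1/2$. This is of order $n^{1/12}$, whereas the Gaussian field is $O_p(\sqrt{\log n})$.

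The proof in \cite{WZ} bounds the square of a sum of $2m+1$ terms by a constant times the sum of their squares. Once the missing factor $2m+1$ is restored, its bound on $\mathcal E_\Lambda$ no longer vanishes for $m\asymp\sqrt n$. Theorem \ref{thm:upper} establishes the intended conclusion for all $p>4$, and Theorem \ref{thm:lower} shows that this range is the right one.
\end{remark}

\subsection{Guarantees of the bootstrap algorithm}
The proof of our last result occupies Section \ref{sec:proofboot}.

\begin{thm}\label{thm:boot}
Let Assumption \ref{A2} hold and fix $\vartheta>0$. There are $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] Suppose that $\Xi\le n^{1/2-\vartheta}$, and that $\nu=0$ or $\Delta\le n^{-\vartheta}$. One can construct a replicate $\epsilon^*$ and a copy $\epsilon'$ of $\epsilon$, with $\epsilon'$ independent of the data, such that
\[
\PP\Big(\max_{m<l\le n-m}\ \sup_{0\le\xi\le\Xi}|S_{\epsilon'}(l,\xi)-S_{\epsilon^*}(l,\xi)|>n^{-c}\Big)\le Cn^{-c}.
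\]
\item[(ii)] Suppose that $\nu=0$. For every $\Xi\le\sqrt n/2$ we have $\PP(T(\epsilon)\le1)\le Cn^{-c}$ and
\[
\E\sup_t\big|\PP(T(\epsilon)\le t)-\PP(T(\epsilon^*)\le t\mid\epsilon)\big|\le Cn^{-c}.
\]
The bootstrap test has size $\alpha_0+O(n^{-c})$.
\end{enumerate}
\end{thm}

Compared with \cite[Theorem 6.5]{WZ}, part (i) gains a factor $n^{1/4+c}$ in accuracy, puts no upper limit on the number of frequencies, lets the band grow, and accounts for estimating the autoregression. It assumes $p>4$, which the STFT already requires on this scale. Part (ii) reaches the Nyquist frequency. We have not optimized $c$. We do not treat $\alpha\to0$, nor part (ii) with $\nu>0$.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{SI.\arabic{section}}
\renewcommand{\theequation}{SI.\arabic{equation}}

\section{Proofs}

\subsection{Tools}
For random vectors in $\R^N$, let $\W_r(F,G)$ be the infimum of $\||F-G|_\infty\|_r$ over all couplings of their laws. The infimum is attained, satisfies the triangle inequality, and does not increase when an independent vector is added to both arguments. If $r\ge\log N$, then $\||F|_\infty\|_r\le e\max_a\|F_a\|_r$. We use the following published results, with $r\ge2$.

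\begin{enumerate}
\item[(T1)] For independent centered vectors $X_j\in\R^N$, Theorem I of \cite{T16}, applied to diagonal matrices, gives
\[
\Big\|\big|\sum_jX_j\big|_\infty\Big\|_2\le C\Big(\log(2N)\max_a\sum_j\E X_{j,a}^2\Big)^{1/2}+C\log(2N)\big\|\max_j|X_j|_\infty\big\|_2 .
\]
\item[(T2)] A sum of independent centered variables bounded by $4$, with total variance $\sigma^2$, has $\mathcal L^r$ norm at most $C(\sigma\sqrt r+r)$. This is Bernstein's inequality.
\item[(T3)] For standard Gaussian $Z$ and smooth Lipschitz $f$, we have $\|f(Z)-\E f(Z)\|_r\le C\sqrt r\,\||\nabla f(Z)|\|_r$ \cite[Theorem 2.2]{Pisier}.
\item[(T4)] Let $A$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $t$, with $\E A\succeq\lambda I$. Then $A\succeq(\lambda/2)I$ with probability at least $1-De^{-\lambda/(8t)}$ \cite[Theorem 1.1]{T12}.
\item[(T5)] Let $F_\theta$, $0\le\theta\le\pi/2$, be a $C^1$ random path with $\sup_\theta|\dot F_\theta|\in\mathcal L^r$. Its laws solve the continuity equation with velocity $\E[\dot F_\theta\mid F_\theta=\cdot\,]$. By \cite[Theorem 8.2.1]{AGS}, this velocity has a random integral curve with the same marginals. Hence
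\[
\W_r(F_0,F_{\pi/2})\le\int_0^{\pi/2}\big\||\E[\dot F_\theta\mid F_\theta]|_\infty\big\|_r\,d\theta .
\]
\end{enumerate}

Whenever we discretize a supremum below, the function concerned is piecewise Lipschitz in its continuous parameters, with constant at most $Cn|x|$ for input $x$. Passing to an $n^{-4}$-net costs at most $Cn^{-3}|x|$, which is negligible in all our bounds. We therefore treat these suprema as maxima over at most $n^{20}$ points.

\subsection{A coupling for dyadic sums}\label{sec:dyadic}
The first lemma replaces one layer of a sum by a Gaussian vector. Its bound does not depend on the size of the terms $Y_j$ that stay in place, although $Y_j$ may depend on $X_j$.

\begin{lem}\label{lem:replace}
Let $(X_j,Y_j)$ be finitely many independent pairs of bounded centered vectors in $\R^N$, with $|X_j|_\infty\le1$ and $\E X_jY_j^\top=0$. Put $\Gamma=\sum_j\cov(X_j)$. Let $G\sim N(0,\Gamma)$ and $U\sim N(0,\Omega)$ be independent of each other and of the pairs. Suppose that $\Omega$ has rank at most $D$, where $D\ge1$, and that $\Gamma+\sum_j\cov(Y_j)\preceq32\,\Omega$. Then, for $r\ge\max(2,\log N)$,
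\[
\W_r\Big(U+\sum_j(X_j+Y_j),\ U+G+\sum_jY_j\Big)\le Cr\sqrt D .
\]
\end{lem}

\begin{proof}
All the vectors lie in the range of $\Omega$, and we take inverses and densities on that space. Put
\[
F_\theta=\sum_j(Y_j+\cos\theta\,X_j)+\sin\theta\,G+U,\qquad\Omega_\theta=\Omega+\sin^2\theta\,\Gamma .
\]
Fix $\theta$. The vector $Z=\Omega_\theta^{-1/2}(\sin\theta\,G+U)$ is standard Gaussian. Take independent copies $(X_j',Y_j')$ and set
\[
v_j=X_j-X_j',\quad y_j=\Omega_\theta^{-1/2}(Y_j-Y_j'+\cos\theta\,v_j),\quad
\tau_j=\tanh\Big(\frac{\langle y_j,Z\rangle}2+\frac{|y_j|^2}4\Big).
\]

Let $f$ be the conditional density of $F_\theta$ given all pairs and copies. Let $f_j$ be the same density after the $j$th pair is exchanged with its copy. At the point $F_\theta$, these are proportional to $e^{-|Z|^2/2}$ and $e^{-|Z+y_j|^2/2}$, so $\tau_j=(f-f_j)/(f+f_j)$. The exchange preserves $f(1-\tau_j)=2ff_j/(f+f_j)$ and changes the sign of $v_j$. Thus $\E[v_j(1-\tau_j)\varphi(F_\theta)]=0$ for every bounded $\varphi$, and
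\begin{equation}\label{eq:tanh}
\E[X_j\mid F_\theta]=\E[v_j\mid F_\theta]=\E[v_j\tau_j\mid F_\theta].
\end{equation}
Gaussian regression gives $\E[G\mid F_\theta]=\sin\theta\,\Gamma\Omega_\theta^{-1/2}\E[Z\mid F_\theta]$. Orthogonality of $X_j$ and $Y_j$ gives $\frac12\sum_j\E v_jy_j^\top=\cos\theta\,\Gamma\Omega_\theta^{-1/2}$. Consequently
\[
\E[\dot F_\theta\mid F_\theta]=-\sin\theta\,\E[\rho'+\rho''\mid F_\theta],
\]
where
\[
\rho'=\sum_j\big(v_j\tau_j-\E[v_j\tau_j\mid Z]\big),\qquad
\rho''=\sum_j\E\big[v_j(\tau_j-\tfrac12\langle y_j,Z\rangle)\mid Z\big].
\]

The covariance hypothesis gives $Q:=\sum_j\E y_jy_j^\top\preceq64I$. We also have $\tau_j^2\le\langle y_j,Z\rangle^2+|y_j|^2$. Indeed, this is clear for $|y_j|>1$, and otherwise follows from $|\tanh t|\le|t|$. Hence
\[
\sigma^2:=\sum_j\E[\tau_j^2\mid Z]\le Z^\top QZ+\tr Q\le64(|Z|^2+D),\qquad\|\sigma\|_r\le C\sqrt{Dr}.
\]
Fix a coordinate $a$. Given $Z$, the summands of $\rho'_a$ are independent, are bounded by $4$, and have total variance at most $4\sigma^2$. By (T2), $\|\rho'_a\|_r\le Cr\sqrt D$. The function $\rho''_a$ of $Z$ has mean zero by \eqref{eq:tanh}, and
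\[
\nabla\rho''_a=-\tfrac12\sum_j\E[v_{j,a}\tau_j^2y_j\mid Z].
\]
Testing against a unit vector and using Cauchy--Schwarz gives $|\nabla\rho''_a|\le\sigma\|Q\|^{1/2}\le8\sigma$. By (T3), $\|\rho''_a\|_r\le Cr\sqrt D$. Jensen's inequality and (T5) finish the proof.
\end{proof}

The next lemma selects the blocks that will supply the smoothing. Put $D'=128D\log(2D)$.

\begin{lem}\label{lem:thin}
Let $\Gamma_I$, $I\in\mathcal C$, be finitely many positive semidefinite matrices whose sum $\Gamma$ has rank at most $D$. There is $\mathcal C'\subset\mathcal C$ with $|\mathcal C'|\le|\mathcal C|/4+D'$ and $\Gamma\preceq32\sum_{I\in\mathcal C'}\Gamma_I$.
\end{lem}

\begin{proof}
After restricting to the range of $\Gamma$ and conjugating by $\Gamma^{-1/2}$, we may assume that $\Gamma$ is the identity. Put $t=D/D'$. Keep all indices with $\tr\Gamma_I>t$; there are at most $D'$ of them. Keep each other index independently with probability $1/16$. By Markov's inequality, at most $|\mathcal C|/4$ of these are kept with probability at least $3/4$.

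Split each matrix of trace above $t$ into equal deterministic pieces of norm at most $t$, and apply (T4) with $\lambda=1/16$. The kept sum dominates $\Gamma/32$ with probability at least $1-De^{-1/(128t)}=1/2$. Some outcome therefore has both properties.
\end{proof}

For $J\subset\mathbb Z$, write $\E_J=\E[\,\cdot\mid e_j,\,j\in J]$. A dyadic interval is a set of the form $\mathbb Z\cap(i2^k,(i+1)2^k]$ with $k\geq 0$. For such an interval, with left and right halves $J'$ and $J''$, put
\[
\Pi_J=\E_J-\E_{J'}-\E_{J''}+\E .
\]
For a singleton put $\Pi_J=\E_J-\E$. In the Hoeffding decomposition, $\Pi_J$ retains the nonempty index sets whose smallest enclosing dyadic interval is $J$. The $\Pi_J$ are therefore projections with mutually orthogonal ranges, and $\sum_{J\subset I}\Pi_J=\E_I-\E$ for dyadic $I$.

\begin{prop}\label{prop:tree}
Let $M$ be a power of two. For each dyadic $J\subset\{1,\ldots,M\}$, let $X_J=\Pi_JX_J$ satisfy $|X_J|_\infty\le1$. Suppose that all $X_J$ take values in one subspace of $\R^N$ of dimension $D\ge1$. Put $F=\sum_JX_J$ and let $G\sim N(0,\cov F)$. For $r\ge\log(8NM)$,
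\[
\W_r(F,G)\le Cr^3\sqrt D .
\]
\end{prop}

\begin{proof}
Take independent vectors $G_J\sim N(0,\cov X_J)$, independent of the innovations. For a family $\mathcal B$ of dyadic intervals of equal length, put
\[
F_{\mathcal B}=\sum_{I\in\mathcal B}\sum_{J\subset I}X_J,\qquad
G_{\mathcal B}=\sum_{I\in\mathcal B}\sum_{J\subset I}G_J,\qquad
w(\mathcal B)=\W_r(F_{\mathcal B},G_{\mathcal B}).
\]
By orthogonality, the two sums have the same covariance. Let $w_k$ be the largest $w(\mathcal B)$ over families of at most $2D'$ intervals of length $2^k$. For such a family, Hoeffding's inequality and $D'\le CDr$ give
\begin{equation}\label{eq:few}
\Big\|\big|\sum_{I\in\mathcal B}X_I\big|_\infty\Big\|_r+\Big\|\big|\sum_{I\in\mathcal B}G_I\big|_\infty\Big\|_r\le Cr\sqrt D .
\end{equation}
In particular, $w_0\le Cr\sqrt D$.

Let $k\ge1$, and let $\mathcal C$ consist of the halves of the members of $\mathcal B$. By \eqref{eq:few}, $w(\mathcal B)\le w(\mathcal C)+Cr\sqrt D$. Since $|\mathcal C|\le4D'$, Lemma \ref{lem:thin} gives $\mathcal C'\subset\mathcal C$ with
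\[
|\mathcal C'|\le2D',\qquad\cov F_{\mathcal C}\preceq32\cov G_{\mathcal C'} .
\]
Put $\mathcal C''=\mathcal C\setminus\mathcal C'$. The vectors $F_{\mathcal C'}$ and $F_{\mathcal C''}$ are independent, so $\W_r(F_{\mathcal C},G_{\mathcal C'}+F_{\mathcal C''})\le w_{k-1}$.

In $G_{\mathcal C'}+F_{\mathcal C''}$, replace the $X_J$ by the $G_J$ one length at a time, from $2^{k-1}$ down to $1$. At length $2^i$ the current vector is
\[
U+\sum_J(X_J+Y_J),\qquad Y_J=\sum_{J_1\subsetneq J}X_{J_1}.
\]
Here $J$ runs over the dyadic intervals of that length inside members of $\mathcal C''$, and $U$ is $G_{\mathcal C'}$ plus the Gaussian terms already inserted. The pairs $(X_J,Y_J)$ are independent and satisfy $\E X_JY_J^\top=0$. Moreover,
\[
\sum_J(\cov X_J+\cov Y_J)\preceq\cov F_{\mathcal C}\preceq32\cov U .
\]
By Lemma \ref{lem:replace}, each of the $k$ steps costs at most $Cr\sqrt D$. Thus $w_k\le w_{k-1}+Ckr\sqrt D$. Summing over $k\le\log_2M\le Cr$ proves the claim.
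\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}: the upper bound}\label{sec:proofupper}
Let $M$ be the power of two in $[m,2m)$, and pad $\epsilon$ with zeros so that its length is a multiple of $M$. We call the dyadic intervals of length $M$ \emph{segments}.

\begin{lem}\label{lem:decomp}
Under Assumption \ref{A1}, for every $B\ge1$ we can write $\epsilon=\sum_JX_J+w$, where $J$ runs over the dyadic subintervals of the segments, with the following properties. The vector $X_J=\Pi_JX_J$ is supported in the segment containing $J$, and $|X_J|_1\le4B$. If $\mathcal A$ is a set of at most $n^{20}$ vectors with $|a|_\infty\le1$, each supported in at most five segments, then
\begin{align*}
\max_{a\in\mathcal A}\|\langle a,w\rangle\|_2&\le C\big(\sqrt MB^{1-p/2}+M^{1/p}\big),\\
\big\|\max_{a\in\mathcal A}|\langle a,w\rangle|\big\|_2&\le C\big(\sqrt MB^{1-p/2}+n^{1/p}\big)\log n .
\end{align*}
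\end{lem}

\begin{proof}
We may assume $\chi<1/2$. Put $\delta=\chi-1/2+1/p>0$. For index sets $A\subset A'$, reveal the innovations in $A'\setminus A$ one at a time. The martingale difference of $\epsilon_i$ due to $e_j$ has $\mathcal L^p$ norm at most $\theta_p(i-j)$. Burkholder's inequality gives
\begin{equation}\label{eq:burk}
\|\E_{A'}\epsilon_i-\E_A\epsilon_i\|_p^2\le C\sum_{j\in A'\setminus A}\theta_p(i-j)^2 .
\end{equation}
In particular, $\|\epsilon_i\|_p\le C$.

For a segment $I$ and a dyadic $J\subset I$, put $\zeta_J=\Pi_J(\epsilon\one_I)$ and $\rho_I=\epsilon\one_I-\E_I(\epsilon\one_I)$. Then $\epsilon=\sum_J\zeta_J+\sum_I\rho_I$. Suppose $|J|=K\ge2$. By causality, the $i$th entry of $\zeta_J$ vanishes for $i\le\max J'$. For $i=\max J'+t$ with $t\ge1$, write $\Pi_J=(\E_J-\E_{J''})-(\E_{J'}-\E)$. By \eqref{eq:burk}, this entry has $\mathcal L^p$ norm at most $C\min(t^{-\chi-1/2},\sqrt Kt^{-\chi-1})$. Similarly, the entry of $\rho_I$ at the $t$th position of $I$ has norm at most $Ct^{-\chi-1/2}$. Summing over $t$, we get
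\begin{equation}\label{eq:l1}
\||\zeta_J|_1\|_p\le CK^{1/2-\chi}=CK^{1/p-\delta},\qquad\||\rho_I|_1\|_p\le CM^{1/p}.
\end{equation}
The first bound also holds for $K=1$, because $\theta_p$ is summable.

Define
\[
X_J=\Pi_J\big(\zeta_J\one\{|\zeta_J|_1\le B\}\big),\qquad
w_J=\Pi_J\big(\zeta_J\one\{|\zeta_J|_1>B\}\big),
\]
and $w=\sum_Jw_J+\sum_I\rho_I$. Since $\Pi_J$ is a signed sum of at most four conditional expectations,
\[
|X_J|_1\le4B,\qquad\||w_J|_1\|_p\le CK^{1/p-\delta},\qquad\E|w_J|_1^2\le CB^{2-p}K^{1-p\delta}.
\]
For fixed $K$, the $w_J$ are independent and centered. There are at most $2n/K$ of them, and at most $5M/K$ contribute to a given $a$. Therefore
\[
\sum_{|J|=K}\E\langle a,w_J\rangle^2\le CMB^{2-p}K^{-p\delta},\qquad
\big\|\max_{|J|=K}|w_J|_1\big\|_2\le Cn^{1/p}K^{-\delta}.
\]
Apply (T1) and sum the geometric series in $K$. By \eqref{eq:l1}, the $\rho_I$ add at most $CM^{1/p}$ to the first bound and at most $Cn^{1/p}$ to the second.
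\end{proof}

We next reduce the dimension. Write $\mathbf V_x^{(\mathbf h)}(l,\eta)=\langle a_{l,\eta},x\rangle$, and use the same symbol for the vector representing $\mathbf V_x^{(\mathbf{Dh})}(l,\eta)$. Assign to each $l$ an interval $W_b=\mathbb Z\cap(bm,(b+4)m]$, $b=b(l)$, containing $[l-m,l+m]$. Let $P_{b,\Lambda}$ be the projection onto those Fourier modes $e^{\ii2\pi kj/(4m)}$ on $W_b$ for which $k/(4m)$ is within $L/q$ of $\pm\Lambda$ modulo one.

\begin{lem}\label{lem:window}
The matrix $P_{b,\Lambda}$ is real and has rank at most $Cd(\Lambda)L$. For $\eta\in\Lambda$ and $b=b(l)$, we have $|a_{l,\eta}-P_{b,\Lambda}a_{l,\eta}|_1\le Cm^{-1/2}$.
\end{lem}

\begin{proof}
The set of retained modes is symmetric, and $\Lambda$ is covered by $d(\Lambda)$ intervals of length $2/m$. This proves the first sentence. For a discarded frequency $\omega$, put $u=q\operatorname{dist}(\omega+\eta,\mathbb Z)\ge L$. Poisson summation and \eqref{eq:L} give, for both windows,
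\[
\Big|\sum_ja_{l,\eta}(j)e^{-\ii2\pi\omega j}\Big|\le C\sqrt q\,m^{-1}u^{-2}.
\]
The numbers $q\omega$ have spacing $q/(4m)\asymp1$. Parseval's identity thus gives $|a_{l,\eta}-P_{b,\Lambda}a_{l,\eta}|\le C/m$, and Cauchy--Schwarz gives the $\ell^1$ bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Pass to a net in $\Lambda$, and replace each $a_{l,\eta}$ by $P_{b(l),\Lambda}a_{l,\eta}$. For any companion, Lemma \ref{lem:window} bounds the resulting change in $\|\mathcal E_\Lambda\|_2$ by
\[
Cm^{-1/2}\big\||\epsilon|_\infty+|\hat\epsilon|_\infty\big\|_2\le Cn^{1/p}m^{-1/2}.
\]
Let $\mathcal A$ consist of the real and imaginary parts of the projected vectors, restricted to $\{1,\ldots,n\}$ and multiplied by $c\sqrt m$. For small $c$, it satisfies the conditions of Lemma \ref{lem:decomp}. A segment meets at most six intervals $W_b$. Hence the restrictions of $\mathcal A$ to any segment span a space of dimension at most $D:=\min(M,CdL)$.

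Apply Lemma \ref{lem:decomp} with $B=(M/D)^{1/p}$, so that
\[
\sqrt MB^{1-p/2}=B\sqrt D=M^{1/p}D^{1/2-1/p}.
\]
For a segment $I$, put $x_I=\sum_{J\subset I}X_J$ and $F_I=(\langle a,x_I\rangle)_{a\in\mathcal A}$. Proposition \ref{prop:tree}, with $r=C\log n$, couples $F_I$ with $G_I\sim N(0,\cov F_I)$ so that $\||F_I-G_I|_\infty\|_r\le CB\sqrt D\log^3n$. The $F_I$ are independent, and we use the product of these couplings. Each coordinate is nonzero for at most five segments, and $n^{1/r}\le e$. Thus
\[
\Big\|\big|\sum_I(F_I-G_I)\big|_\infty\Big\|_2\le CB\sqrt D\log^3n .
\]

Let $((\hat x_I)_I,\hat w)$ be centered Gaussian with the covariance of $((x_I)_I,w)$. The array $(\langle a,\hat x_I\rangle)_{a,I}$ has the law of $(G_I)_I$. By the gluing lemma we may arrange that the two are equal. Then $\hat\epsilon=\sum_I\hat x_I+\hat w$ is a Gaussian companion. The first bound of Lemma \ref{lem:decomp} gives $\|\max_a|\langle a,\hat w\rangle|\|_2\le CB\sqrt{D\log n}$, and the second controls $w$. Altogether,
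\[
\big\|\max_{a\in\mathcal A}|\langle a,\epsilon-\hat\epsilon\rangle|\big\|_2\le CM^{1/p}D^{1/2-1/p}\log^3n+Cn^{1/p}\log n .
\]
Dividing by $c\sqrt m$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}: the lower bounds}\label{sec:prooflower}

\begin{proof}
(i) Choose $1/m$-separated points $\eta_1,\ldots,\eta_d\in\Lambda$. Put
\[
A_lx=\big(\mathbf V_x^{(\mathbf h)}(l,\eta_k)\big)_{k\le d},\qquad\mathsf N(x)=d^{-1/2}\max_l|A_lx| .
\]
Then $\mathsf N$ is a seminorm, $\mathsf N(x)\le C|x|$, and $\mathcal E_\Lambda\ge\mathsf N(\epsilon-\hat\epsilon)$. Regard $A=A_{m+1}$ as a real linear map into $\R^{2d}$. The large sieve inequality \cite{MV} gives $\|A\|^2\le(3m+1)|\mathbf h|_\infty^2\le C$. Its squared singular values sum to $d|\mathbf h|^2\ge cd$. So at least $cd$ of them exceed some $c>0$. Project onto the corresponding directions, and bound the Gaussian density by its maximum. For a standard Gaussian vector $Z$ and a small constant $t_0>0$, the volume of a ball then gives
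\begin{equation}\label{eq:ball}
\sup_z\PP\big(|AZ-z|\le t_0\sqrt d\big)\le(Ct_0)^{cd}\le e^{-d}/8 .
\end{equation}

For $0<s\le1$, let the $\epsilon_i$ be independent, equal to $\pm s^{-1/p}$ with probability $s/2$ each, and zero otherwise. Then $\|\epsilon_i\|_p=1$. Every companion has the form $\sigma Z$, with $\sigma=s^{1/2-1/p}$. It suffices to obtain each of the two terms for some $s$.

First take $k=d/\log(4m+3)$ and $s=k/(16m+8)$. With probability at least $7/8$, at most $k$ of $\epsilon_1,\ldots,\epsilon_{2m+1}$ are nonzero. On this event, $A\epsilon$ belongs to a fixed set of at most $(4m+3)^k=e^d$ points. By \eqref{eq:ball} and a union bound, $\mathsf N(\epsilon-\hat\epsilon)\ge t_0\sigma$ with probability at least $3/4$. This gives the first term.

Next take $s=1/n$. The events that $\epsilon$ has no nonzero entry and exactly one nonzero entry each have probability at least $1/4$. On the first, $\mathsf N(\epsilon)=0$. On the second, $\mathsf N(\epsilon)\ge|\mathbf h(0)|n^{1/p}$. So $\mathsf N(\epsilon)$ has standard deviation at least $cn^{1/p}m^{-1/2}$. By (T3), that of $\mathsf N(\hat\epsilon)$ is at most $C\sigma$. Hence
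\[
\|\mathsf N(\epsilon-\hat\epsilon)\|_2\ge cn^{1/p}m^{-1/2}-C\sigma .
\]
By \eqref{eq:ball}, we also have $\PP(\epsilon=0,\ \mathsf N(\hat\epsilon)>t_0\sigma)\ge1/8$, so $\|\mathsf N(\epsilon-\hat\epsilon)\|_2\ge c\sigma$. The last two inequalities give the second term.

(ii) Let the innovations be standard normal. Put $Z=m^{-1/2}\sum_{j=1}^me_j$, $l=2m+1$ and
\[
\epsilon_i=m^{-\chi}\mathbf h(i-l)(|Z|-\E|Z|).
\]
Then $\theta_p(k)\le Cm^{-\chi-1}$ for $k\le3m$, and $\theta_p(k)=0$ for larger $k$. We have $\mathbf V_\epsilon^{(\mathbf h)}(l,0)=m^{-\chi}|\mathbf h|^2(|Z|-\E|Z|)$. The law of $|Z|-\E|Z|$ is at a positive $\W_2$ distance from the centered normal law of the same variance. This proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:boot}: validity of the bootstrap}\label{sec:proofboot}
Throughout this section Assumption \ref{A2} holds, $n$ is large, and $l$ is an interior time. For $\hat\epsilon\sim N(0,\Sigma)$ we write $\hat V=V_{\hat\epsilon}$ and $\hat V'=V'_{\hat\epsilon}$. We begin with the fitted covariance.

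\begin{lem}\label{lem:cov}
With probability at least $1-Cn^{-1/16}$, we have $\|\Sigma^*-\Sigma\|\le2n^{-1/16}$.
\end{lem}

\begin{proof}
Expansion in martingale differences gives
\[
|\Sigma_{i,i+k}|\le\sum_j\theta_p(j)\theta_p(j+k)\le C(k+1)^{-2}.
\]
So $\|\Sigma\|\le C$, and deleting the lags above $k_0$ changes $\Sigma$ by at most $C/k_0$ in norm. Resampling $e_t$ changes $\epsilon_j\epsilon_{j+k}$ by at most $C(\theta_p(j-t)+\theta_p(j+k-t))$ in $\mathcal L^2$. By the Efron--Stein inequality, each local average has variance at most $Cn^{-3/4}$. Its bias is at most $Cn^{-1/4}$. There are at most $n^{1/4}$ averages per lag, so the largest error at a given lag has mean at most $Cn^{-1/4}$. Sum over the lags and apply Markov's inequality. With the stated probability, $\|\tilde\Sigma-\Sigma\|\le n^{-1/16}$.

On this event, every principal submatrix $\tilde\Sigma_K$ has spectrum in $[\kappa/2,C_0]$ for a constant $C_0$. Let $\mathbf e_i$ be the $i$th coordinate vector. The autoregression gives $(\Sigma^*)^{-1}=A^\top A$, where the $i$th row of $A$ is
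\[
\tilde\Sigma_K^{-1}\mathbf e_i\big/\langle\mathbf e_i,\tilde\Sigma_K^{-1}\mathbf e_i\rangle^{1/2},\qquad K=[\max(1,i-b_0),i].
\]
Taking $K=[1,i]$ instead gives a matrix $A_0$ with $A_0^\top A_0=\tilde\Sigma^{-1}$. As in \cite{DMS}, we approximate the inverse by polynomials, using $\tilde\Sigma_K^{-1}=C_0^{-1}\sum_{t\ge0}(I-\tilde\Sigma_K/C_0)^t$. Since $\tilde\Sigma$ is banded, the terms with $tk_0\le b_0$ act identically on $\mathbf e_i$ for both choices of $K$. Hence $\|A-A_0\|\le C\sqrt n\,e^{-c\log^2n}$, and $\|\Sigma^*-\tilde\Sigma\|\le1/n$.
\end{proof}

The next lemma limits the set of frequencies at which $\hat V$ lies near zero or near the threshold.

\begin{lem}\label{lem:small}
Fix $k\in\mathbb N$. For every $l$, $\lambda\in(0,1]$, interval $I\subset[0,\Xi]$ and Borel set $E\subset\mathbb C$ of area $|E|$,
\[
\PP\Big(\mu\{\eta\in I:\hat V(l,\eta)\in E\}>3k(\lambda+\Delta)\Big)\le C_k\big(\mu(I)|E|\big)^k\lambda^{-5k^2}.
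\]
\end{lem}

\begin{proof}
Constants in this proof may depend on $k$. Call $(\eta_1,\ldots,\eta_k)$ \emph{spread} if the $2k$ points $\pm\eta_i$ are $\lambda$-separated modulo $q$. Fix such a tuple. A linear combination of the real and imaginary parts of the $\hat V(l,\eta_i)$, with a unit coefficient vector, equals $\sum_j\hat\epsilon_{l+j}\mathbf h(j)P(j)$. Here $P(j)=\sum_\omega z_\omega e^{\ii2\pi\omega j/q}$ is real, $\omega$ runs over the $\pm\eta_i$, and $|z_{\omega_0}|\ge c$ for some $\omega_0$. Since $\Sigma\succeq\kappa I$ and $\mathsf h(0)\ne0$, the variance of this combination is at least
\[
cq^{-1}\sum_{|j|\le\beta_0q}P(j)^2
\]
for a constant $\beta_0>0$.

For $\omega\ne\omega_0$, let $u\in[\lambda,q/2]$ be its distance from $\omega_0$ modulo $q$. Put $t_\omega=\lfloor q\min(\beta_0/(2k),1/(2u))\rfloor$. Then $c\lambda\le ut_\omega/q\le1/2$. Apply to $P$ the product of the $2k-1$ operators
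\[
f\mapsto f(\cdot+t_\omega)-e^{\ii2\pi\omega t_\omega/q}f .
\]
Only the exponential at $\omega_0$ survives, and its modulus is at least $c\lambda^{2k-1}$. The result is also a sum of $2^{2k-1}$ shifts of $P$, by at most $\beta_0q$, with unimodular coefficients. Summing squares over $-\beta_0q\le j\le0$ shows that the variance above is at least $c\lambda^{4k-2}$. Thus $(\hat V(l,\eta_i))_{i\le k}$ has a density on $\mathbb C^k$ bounded by $C\lambda^{-4k^2}$.

Let $\mathcal M$ be the $\mu^{\otimes k}$-measure of the spread tuples in $I^k$ with $\hat V(l,\eta_i)\in E$ for all $i$. We have shown that $\E\mathcal M\le C(\mu(I)|E|)^k\lambda^{-4k^2}$. On the event in the lemma, choose the $\eta_i$ in turn, at distance at least $\lambda$ from $0$, from $q/2$ and from earlier choices. Each step excludes measure at most $2k(\lambda+\Delta)$, so $\mathcal M\ge\lambda^k$. Markov's inequality completes the proof.
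\end{proof}

On the full band, the following comparison takes the place of a coupling.

\begin{lem}\label{lem:compare}
Let $\Phi=\max_j\phi_j$ be a maximum of at most $n^{20}$ functions
\[
\phi_j(x)=\int\varphi_j\big(\eta,V_x(l_j,\eta),V_x'(l_j,\eta)\big)\,\mu_j(d\eta).
\]
Suppose that each $\mu_j$ has mass at most one, and that each $\varphi_j$ is real and $1$-Lipschitz in its last two arguments. Put $c_0=\frac13\min(\frac1{100},\frac14-\frac1p)$. For all $t$,
\[
\PP(\Phi(\epsilon)\le t)\le\PP(\Phi(\hat\epsilon)\le t+n^{-c_0})+Cn^{-c_0},
\]
and the same holds with $\epsilon$ and $\hat\epsilon$ exchanged.
\end{lem}

\begin{proof}
The function $\Phi$ is $1$-Lipschitz for $|x|_*=\max_l\sup_\eta(|V_x|+|V_x'|)$. Apply Lemma \ref{lem:decomp} with $B=n^{1/100}$. Let $K$ be the power of two in $[B^4,2B^4)$, and put $X=\sum_{|J|\le K}X_J$. At a length $K'>K$, the $X_J$ are independent and contribute variance at most $CB^2/K'$ to each STFT value. Lemma \ref{lem:decomp} and (T1) therefore give
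\begin{equation}\label{eq:rem}
\||\epsilon-X|_*\|_2\le C(B^{-1}+n^{1/p-1/4})\log n\le Cn^{-3c_0}\log n .
\end{equation}
The same variance bounds give \eqref{eq:rem} for a Gaussian pair $(\hat\epsilon,\hat X)$ with the covariance of $(\epsilon,X)$.

Write $X=\sum_IY_I$, where $I$ runs over the dyadic intervals of length $K$ and $Y_I=\sum_{J\subset I}X_J$. These vectors are independent, and $|Y_I|_*\le CB^5n^{-1/4}$. The vector $\hat X$ has the law of a sum of independent $\hat Y_I\sim N(0,\cov Y_I)$, which we take independent of $X$. Both $|Y_I|_*$ and $|\hat Y_I|_*$ have sub-Gaussian norm at most $\tau:=CB^5n^{-1/4}\sqrt{\log n}$. Note that $B\tau\to0$.

Mollify each $\varphi_j$ in its last two arguments at scale $1/B$, and call the resulting integrals $\tilde\phi_j$. Put
\[
\tilde\Phi=B^{-1}\log\sum_je^{B\tilde\phi_j},\qquad\pi_j=e^{B(\tilde\phi_j-\tilde\Phi)},\qquad f=f_0\big(B(\tilde\Phi-t)\big),
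\]
where $f_0$ is a fixed smooth step from $1$ to $0$ on $[0,1]$. Then $|\tilde\Phi-\Phi|\le CB^{-1}\log n$, and the weights $\pi_j$ sum to one. Let $\pi^I$ be the total weight of those $j$ whose window meets the segment containing $I$. We have
\begin{equation}\label{eq:weights}
\sum_I\pi^I\le CM/K,\qquad\pi^I(x+y)\le e^{2B|y|_*}\pi^I(x).
\end{equation}
For $i\le3$, the $i$th derivative of $B\tilde\phi_j$ has norm at most $CB^i$ with respect to $|\cdot|_*$. By the chain rule, for $y_1,y_2,y_3$ supported in that segment,
\[
|D^3f(x)[y_1,y_2,y_3]|\le CB^3\pi^I(x)\,|y_1|_*|y_2|_*|y_3|_* .
\]

Put $Y_{I,\theta}=\cos\theta\,Y_I+\sin\theta\,\hat Y_I$ and $X_\theta=\sum_IY_{I,\theta}$. Then
\[
\frac d{d\theta}\E f(X_\theta)=\sum_I\E\,Df(X_\theta)[\dot Y_{I,\theta}].
\]
Expand the $I$th term around $X_\theta-Y_{I,\theta}$. The terms of order zero and one vanish by independence, since $\E\dot Y_{I,\theta}=0$ and $\E\dot Y_{I,\theta}Y_{I,\theta}^\top=0$. By \eqref{eq:weights} and independence, the remainder is at most
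\[
CB^3\tau^3\,\E\pi^I(X_\theta-Y_{I,\theta})\le CB^3\tau^3\,\E\pi^I(X_\theta).
\]
Hence $|\E f(X)-\E f(\hat X)|\le CB^3\tau^3M/K\le Cn^{-1/10}$ for every $t$. Combining this with \eqref{eq:rem} and Markov's inequality proves the lemma.
\end{proof}

We now localize the SST. Fix $0<c_1\le c_0/3$, and put
\[
R=n^{c_1},\qquad\gamma=R^{-3},\qquad I_j=[jR,(j+1)R)\cap[0,\Xi].
\]
For a pair of fields $(U,U')$, let $S_U$ be given by \eqref{eq:SST} with $(U,U')$ in place of $(V_x,V_x')$. For $\xi\in I_j$, let $S_U^R(l,\xi)$ be the same integral restricted to $I_{j-1}\cup I_j\cup I_{j+1}$.

Apply Lemma \ref{lem:small} with $\lambda=1$, $k=\lceil4/c_1\rceil$ and $E$ the disc of radius $2R^{-1}\log n$. With probability at least $1-C/n$, we have, for all $l,\eta,j$,
\begin{equation}\label{eq:good}
|\hat V|,|\hat V'|\le\tfrac12\log n,\qquad\mu\{\eta\in I_j:|\hat V(l,\eta)|\le2R^{-1}\log n\}\le6k .
\end{equation}
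Call $(U,U')$ \emph{regular} if, for all $l,\eta,j$,
\[
|U|,|U'|\le\log n,\qquad\mu\{\eta\in I_j:|U(l,\eta)|\le R^{-1}\log n\}\le6k+1 .
\]
On the event \eqref{eq:good}, every pair uniformly within $\gamma$ of $(\hat V,\hat V')$ is regular.

\begin{lem}\label{lem:local}
The function $H_u$ is $C(1+|u|)$-Lipschitz on $\mathbb C^2$, and
\begin{equation}\label{eq:H}
|H_u(v,v')|\le C|v|e^{-u^2/(4\alpha)}+C|v|\,\one\{|uv|\le|v'|\}.
\end{equation}
For a regular pair and $\xi\in I_j$, the integral of $|H_{\xi-\eta}(U,U')|$ outside $I_{j-1}\cup I_j\cup I_{j+1}$ is at most $CR^{-1}\log^2n$. For $\nu=0$, the map $(U,U')\mapsto S_U^R$ is $CR^2$-Lipschitz in the uniform norm.
\end{lem}

\begin{proof}
Put $z=v'/(2\pi\ii v)$. For $v\ne0$, the derivative of $H_u$ has norm at most
\[
g_\alpha(u+z)+(1+|z|)|\nabla g_\alpha(u+z)|\le C(1+|u|).
\]
Since $H_u$ is continuous, the Lipschitz bound extends to $v=0$. The cases $|z|\le|u|/2$ and $|z|>|u|/2$ give the two terms of \eqref{eq:H}.

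For $\eta\in I_{j\pm(i+1)}$ with $i\ge1$, we have $|\xi-\eta|\ge iR$. The first term of \eqref{eq:H} is then negligible. The second is at most $C(iR)^{-1}\log n$, and vanishes unless $|U|\le R^{-1}\log n$. Regularity and summation over $i$ give the stated bound. Finally, the three central intervals have mass at most $4R$, and $|\xi-\eta|\le2R$ on them. This gives the last claim.
\end{proof}

The last ingredient is anti-concentration.

\begin{lem}\label{lem:anti}
Let $\nu=0$. Then $\PP(T(\hat\epsilon)\le3/2)\le C/n$. For every fixed $C_1$,
\[
\sup_t\PP\big(|T(\hat\epsilon)-t|\le C_1R^{-1}\log^2n\big)\le CR^{-1/2}\log^4n .
\]
\end{lem}

\begin{proof}
\emph{Step 1: independent cells.} Write $\hat\epsilon=\Sigma^{1/2}Z$, and extend $Z$ to an i.i.d.\ standard normal sequence on $\mathbb Z$. For either window, let $a=a_{l,\eta/q}$ and
\[
s=s(l,\eta)=\sum_{|i|\le k_0}\Sigma_{l,l+|i|}\cos(2\pi\eta i/q).
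\]
In $\Sigma a$, delete the lags above $k_0$ and freeze the remaining covariances at time $l$. Then use $|a(\cdot+i)-e^{-\ii2\pi\eta i/q}a|\le C|i|/m$. This gives
\[
|\Sigma a-sa|\le C(k_0^{-1}+k_0m/n+k_0/m)\le Cn^{-1/8}.
\]
Since $|a|\ge c$, it follows that $\kappa/2\le s\le C$. The spectral theorem then gives $|\Sigma^{1/2}a-\sqrt s\,a|\le Cn^{-1/8}$.

Define $U(l,\eta)$ and $U'(l,\eta)$ as $\sqrt s\,\langle P_{b(l),\{\eta/q\}}a,Z\rangle$ for the two windows. By the last bound and Lemma \ref{lem:window}, this pair is uniformly within $\gamma$ of $(\hat V,\hat V')$ with probability at least $1-C/n$. With such a probability, Lemma \ref{lem:local} yields
\begin{equation}\label{eq:tilde}
\sup_{l,\xi}|S_U^R-S_{\hat\epsilon}|\le CR^{-1}\log^2n .
\end{equation}
Let $T_{b,j}$ be the supremum of $|S_U^R(l,\xi)|$ over $b(l)=b$ and $\xi\in I_j$, and put $\tilde T=\max_{b,j}T_{b,j}$. Because $L\le R$, the variable $T_{b,j}$ depends only on the real Fourier coefficients of $Z\one_{W_b}$ at frequencies in $[(j-2)R,(j+3)R)\cap[0,q/2]$ Hz. These form a standard Gaussian vector of dimension at most $CR$. The variable $T_{b,j}$ is positively homogeneous of degree one in that vector. Within each of the twenty classes determined by $b$ modulo $4$ and $j$ modulo $5$, the vectors are independent.

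\emph{Step 2: a lower bound.} Let $\varphi$ be the convolution of an even, nonnegative, smooth bump with itself. Choose its support so small that $\mathsf h\ne0$ there and $\widehat\varphi>0$ on $[0,1]$. Fix $l$ and put $x_i=q^{-1/2}(\varphi/\mathsf h)((i-l)/q)$, so that $|x|\le C$. Poisson summation gives, on $[0,q/2]$,
\[
V_x(l,\eta)\ge\widehat\varphi(\eta)\ge0,\qquad|V_x(l,\eta)|+|V_x'(l,\eta)|\le C(1+\eta)^{-3}.
\]
Since $\mu([0,1])\ge1/2$, we obtain $S_x(l,0)\ge c$.

Let $A\ge1$. We claim that
\[
\E|S_{Ax+\hat\epsilon}(l,0)-AS_x(l,0)|\le CA^{2/3}.
\]
The range $\eta\le A^{1/3}$ contributes at most $CA^{2/3}$, by the Lipschitz bound. On the remaining range, the integrand of $AS_x$ is at most $CA\eta^{-3}$. There the Gaussian variables $v=V_{Ax+\hat\epsilon}(l,\eta)$ and $v'=V'_{Ax+\hat\epsilon}(l,\eta)$ have bounded means and variances. The real or the imaginary part of $v$ has variance at least $c$, so $\PP(|v|\le t)\le Ct$. Splitting at $|v|=\eta^{-3/4}$, we get
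\[
\E\big[|v|\one\{\eta|v|\le|v'|\}\big]\le C\eta^{-3/2}+\eta^{-1}\E\big[|v'|\one\{|v'|>\eta^{1/4}\}\big]\le C\eta^{-3/2}.
\]
With \eqref{eq:H}, this proves the claim.

For a large constant $A$ we thus have $\PP(|S_{Ax+\hat\epsilon}(l,0)|>3)\ge1/2$. A Gaussian change of mean and Cauchy--Schwarz give
\[
\PP(|S_{\hat\epsilon}(l,0)|>3)\ge\tfrac14\exp(-A^2x^\top\Sigma^{-1}x)\ge c .
\]
By \eqref{eq:tilde}, $\PP(T_{b,0}>2)\ge c$ for each $b$ in use. At least $c\sqrt n$ of these variables are independent, so $\PP(\tilde T\le2)\le e^{-c\sqrt n}$. The first assertion follows from \eqref{eq:tilde}.

\emph{Step 3: scaling.} List the variables of one class as $T_1,T_2,\ldots$, with Gaussian vectors $Z_i$ of dimensions $D_i$. Let $t>0$ and $0<u\le1$. Homogeneity and a change of variables give
\[
\PP(T_i>(1+u)t)=\E\big[\one\{T_i>t\}(1+u)^{D_i}e^{-(u+u^2/2)|Z_i|^2}\big].
\]
Using $1-e^{-y}\le y$ and $\log(1+u)\ge u-u^2/2$, we obtain
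\[
\PP(t<T_i\le(1+u)t)\le\E[\one\{T_i>t\}\omega_i],\qquad\omega_i=2u\big||Z_i|^2-D_i\big|+u^2D_i .
\]
Decompose according to the first index $i$ with $T_i>t$. By independence,
\begin{align*}
\PP\big(t<\max_iT_i\le(1+u)t\big)
&\le\sum_i\E\big[\one\{\max_{i'<i}T_{i'}\le t<T_i\}\,\omega_i\big]\\
&\le\E\max_i\omega_i\le C(u\sqrt R\log n+u^2R).
\end{align*}
The last step uses the usual tail bound for chi-squared variables. Summing over the twenty classes gives the same estimate for $\tilde T$. Take $t\ge1$ and $u=CR^{-1}\log^2n$. Step 2 and \eqref{eq:tilde} now give the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
For any $\hat\epsilon\sim N(0,\Sigma)$ independent of the data, the vector
\[
\epsilon^*=(\Sigma^*)^{1/2}\Sigma^{-1/2}\hat\epsilon
\]
is a replicate. We have $\|(\Sigma^*)^{1/2}-\Sigma^{1/2}\|\le\|\Sigma^*-\Sigma\|^{1/2}$. By Lemma \ref{lem:cov} and a Gaussian union bound, $(V_{\epsilon^*},V'_{\epsilon^*})$ is uniformly within $\gamma$ of $(\hat V,\hat V')$ with probability at least $1-Cn^{-1/16}$.

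(i) Take $(\epsilon',\hat\epsilon)$ from Theorem \ref{thm:upper} with $\Lambda=[0,\Xi/q]$, independently of the data. Here $dL/m\le Cn^{-\vartheta/2}$ and $p>4$, so \eqref{eq:main} decays polynomially. For small enough $c_1$, the fields of $\epsilon'$ are also within $\gamma$ of $(\hat V,\hat V')$ with probability at least $1-Cn^{-c}$. It remains to bound $|S_U-S_{\hat\epsilon}|$ for any pair $(U,U')$ that is this close.

On the event \eqref{eq:good}, Lemma \ref{lem:local} gives
\begin{equation}\label{eq:stable}
\int\big|H_{\xi-\eta}(U,U')-H_{\xi-\eta}(\hat V,\hat V')\big|\,d\mu\le CR^2\gamma+CR^{-1}\log^2n\le CR^{-1}\log^2n .
\end{equation}
This settles the case $\nu=0$. If $\nu>0$, the two indicators in \eqref{eq:SST} differ only when $\hat V$ lies in the annulus $E=\{z:||z|-\nu|\le\gamma\}$. Its area is at most $C\gamma$. Apply Lemma \ref{lem:small} with $k=\lceil4/c_1\rceil$ and $\lambda=\gamma^{1/(10k)}$. With probability at least $1-C/n$, the frequencies with $\hat V\in E$ have measure at most $C(\lambda+\Delta)$ in every unit interval, for every $l$. At these frequencies, \eqref{eq:H} gives
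\[
|H_u(\hat V,\hat V')|\le Ce^{-u^2/(4\alpha)}+C\one\{|u|\le C\log n\}.
\]
The additional error is thus at most $C(\lambda+\Delta)\log n$. This proves (i).

(ii) Apply Lemma \ref{lem:compare} to the supremum of $\max(|V_x|,|V_x'|)$, and to the two functions
\[
\max_{l,j}\int_{I_j}\psi\Big(\frac{R|V_x(l,\eta)|}{\log n}\Big)\mu(d\eta),\qquad\max_l\sup_\xi|S_x^R(l,\xi)|,
\]
where $\psi(t)=\min(1,(2-t)_+)$. In the last function, write the modulus as a maximum of real parts over a net of phases. After division by $CR^2$, all three have the required form. Note that $R^2n^{-c_0}\le R^{-1}$.

By \eqref{eq:good}, the first two comparisons show that $(V_\epsilon,V_\epsilon')$ is regular with probability at least $1-Cn^{-c_0}$. The third comparison and Lemma \ref{lem:local} then give
\[
\PP(T(\epsilon)\le t)\le\PP\big(T(\hat\epsilon)\le t+CR^{-1}\log^2n\big)+Cn^{-c_0},
\]
and the same with $\epsilon$ and $\hat\epsilon$ exchanged. By Lemma \ref{lem:anti}, the distribution functions of $T(\epsilon)$ and $T(\hat\epsilon)$ differ by at most $Cn^{-c}$. In particular, $\PP(T(\epsilon)\le1)\le Cn^{-c}$, and all atoms of $T(\epsilon)$ have mass at most $Cn^{-c}$.

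By \eqref{eq:stable}, which holds on any band, $|T(\epsilon^*)-T(\hat\epsilon)|\le CR^{-1}\log^2n$ outside an event $\mathcal N$ of probability at most $Cn^{-1/16}$. Since $\hat\epsilon$ is independent of the data, Lemma \ref{lem:anti} gives
\[
\sup_t\big|\PP(T(\epsilon^*)\le t\mid\epsilon)-\PP(T(\hat\epsilon)\le t)\big|\le Cn^{-c}+\PP(\mathcal N\mid\epsilon).
\]
Taking expectations proves the displayed bound in (ii).

By Markov's inequality, with probability at least $1-Cn^{-c/2}$ the bootstrap critical value lies between the quantiles of $T(\epsilon)$ of orders $1-\alpha_0\pm n^{-c/2}$. Together with the bound on atoms, this shows that the size is $\alpha_0+O(n^{-c/2})$. Renaming $c$ completes the proof.
\end{proof}

\end{document}
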